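# Sharp Limits of Linear Interpolation under Cohypomonotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much nonmonotonicity a minimax optimizer can tolerate with a given number of gradient calls per iteration. For $L$-Lipschitz, $\rho$-comonotone problems, a convergent fixed-coefficient method with $\tau$ calls per iteration exists if and only if
$$\rho>-\tfrac1L\cos\tfrac{\pi}{\tau+1}.$$
The same threshold decides whether any deterministic algorithm, however adaptive, can guarantee moving closer to a solution within $\tau$ calls. We attain it for every $\tau\ge2$, including in constrained and regularized problems, by interpolating gradients with trigonometric weights. One outer loop built on this step converges under the weak Minty condition. A second decreases the residual monotonically and has an $\mathcal O(1/K)$ last iterate rate on bounded trajectories, with neither anchoring nor a growing inner loop. At $\rho=-(1-\delta)/L$ the optimal number of calls is asymptotic to $\pi/\sqrt{2\delta}$, whereas the relaxed approximate proximal point method (RAPP) needs $\Omega(\delta^{-1}\log\delta^{-1})$.

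## 1 Introduction

Gradient methods for nonconvex-nonconcave games can cycle or diverge. A standard model of this difficulty is $\rho$-comonotonicity with $\rho<0$, under which the update direction may point away from the solutions. Methods for this class are usually compared by the range of $\rho$ that they can handle.

Pethick et al. (2023) explain several such methods through one template: run a short inner loop, then interpolate linearly with the starting point. The template covers extragradient+ (EG+), Lookahead and their own method RAPP. All are 1-SCLI methods, meaning that one fixed rule produces each iterate from the previous one. Two gradient calls per iteration reach $\rho>-1/(2L)$. An inner loop whose length grows with the horizon $K$ reaches $\rho>-1/L$ and gives last iterate rates.

This leaves two questions. *What is the largest range of $\rho$ that $\tau$ calls per iteration can reach? Is a last iterate rate possible on that range with $\tau$ fixed?* Pethick et al. (2023, §9) raise the second for $\tau=2$.

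**Table 1.** Ranges of convergence. The last three rows are new.

| Method | Calls per iteration | Range of $\rho L$ | Constraints | Rate for |
|---|---|---|---|---|
| EG+/CEG+ (Pethick et al., 2022) | 2 | $>-1/2$ | yes | best iterate |
| Multi-step EG (Fan et al., 2024) | many | $>-(1-1/e)\approx-0.632$ | no | best iterate |
| RAPP (Pethick et al., 2023) | grows with $K$ | $>-1$ | yes | last iterate |
| Corrected proximal point (Pethick et al., 2025) | depends on $\rho$ | $>-1$ | yes | best iterate |
| **R-TAP** (Theorem 5.1) | $\tau$ | $>-\cos\frac{\pi}{\tau+1}$ | yes | best iterate |
| **D-TAP** (Theorem 6.1) | $\tau$ | $>-\cos\frac{\pi}{\tau+1}$ | yes | last iterate |
| **Lower bound** (Theorem 7.1) | $\tau$ | fails if $\le-\cos\frac{\pi}{\tau+1}$ | not needed | – |

Our contributions are the following.

1. We construct a $\tau$-call method that converges for $\rho L>-\cos\frac{\pi}{\tau+1}$. Three calls give $-0.707$, already beyond the limit of the multi-step analysis of Fan et al. (2024). Four calls give $-0.809$ and ten give $-0.959$.
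2. We show that this range is optimal for every $\tau$. As a consequence, exactly $\lfloor\pi/\arccos(-\rho L)\rfloor$ calls are needed to guarantee progress towards a solution.
3. We obtain a last iterate rate on the whole optimal range with $\tau$ fixed. In particular, two calls per iteration suffice for $\rho>-1/(2L)$, with constraints.
4. We show that tuning RAPP cannot achieve this. Its inner loop is more than quadratically too long near $\rho=-1/L$. With a general monotone term it can diverge for every fixed $\tau$.

## 2 Related work

**Range of $\rho$.** Diakonikolas et al. (2021) introduced EG+ and the weak Minty variational inequality (MVI). Pethick et al. (2022) extended the range to $\rho>-1/(2L)$ and treated constraints with CEG+. Fan et al. (2024) showed that further extrapolation steps enlarge the range. Alacaoglu et al. (2024) reached $\rho>-1/L$ with order $(1+\rho L)^{-1}\log k$ inner steps at iteration $k$, and Pethick et al. (2025) removed the dependence on $k$ through an error correction. Exact weak Minty ranges for two-stepsize extragradient and optimistic gradient are studied in arXiv:2612.33860.

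**Lower bounds.** Gorbunov et al. (2023, Thm. 4.3) showed that extragradient fails for $\rho\le-1/(2L)$ with any two positive stepsizes. This is the closest predecessor of Theorem 7.1. We know of no exact threshold for any $\tau\ge3$. Upadhyaya et al. (2025, Ex. B.2) gave two skew operators on which extragradient with resolvents diverges. Proposition 8.1(i) extends their example to all parameters of RAPP.

**Tools.** Our inner loop meets the relative error criterion of Solodov & Svaiter (1999), and for $\tau=2$ it is the step of Tseng (2000). Its recursion resembles the dual Halpern method of Yoon et al. (2024), with trigonometric weights in place of rational ones. The constant $\cos\frac{\pi}{\tau+1}$ is classical for nonnegative trigonometric polynomials (Fejér, 1916) and nilpotent contractions (Haagerup & de la Harpe, 1992). The lower bound adapts the cyclic shift on which GMRES stagnates (Nachtigal et al., 1992) and the resisting oracle of Nemirovsky (1992).

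## 3 Setup

The goal is to find $z\in\mathbb R^d$ with
$$0\in Sz:=Fz+Az.\tag{1}$$
A constrained problem $\min_x\max_y\phi(x,y)$ corresponds to $F=(\nabla_x\phi,-\nabla_y\phi)$, with $A$ the normal cone of the feasible set. We write $J_{\gamma A}=(\mathrm{id}+\gamma A)^{-1}$, and $\operatorname{zer}S$ for the solution set. Throughout, $L>0$ and $\rho\le0$.

**Assumption 3.1.** $F:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz and $A$ is maximally monotone.

**Assumption 3.2** ($\rho$-comonotonicity). $\langle v-v',z-z'\rangle\ge\rho\|v-v'\|^2$ whenever $v\in Sz$ and $v'\in Sz'$.

A point $z^\star\in\operatorname{zer}S$ is a *weak Minty solution* if $\langle v,z-z^\star\rangle\ge\rho\|v\|^2$ whenever $v\in Sz$. Under Assumption 3.2 every solution is one.

**Definition 3.3.** A *$\tau$-call scheme* is a deterministic procedure that maps $z$ to $z^+$ using at most $\tau$ adaptively chosen evaluations of $F$ and any number of resolvents of $A$. It may use $L$ and $\rho$. It has *fixed coefficients* if, for $A\equiv0$, it takes the form
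$$w^t=z+\sum_{s<t}c_{t,s}Fw^s\quad(t=0,\dots,\tau),\qquad z^+=w^\tau,\tag{2}$$
with real constants $c_{t,s}$.

*Remark 3.4.* Form (2) covers EG+, RAPP, multi-step extragradient, explicit Runge–Kutta methods, and Lookahead built on any of these. Schemes with adaptive stepsizes or line searches belong to the larger class.

## 4 A trigonometric approximation of the resolvent

RAPP approximates $J_{\gamma S}(z)$ by iterating $w\mapsto J_{\gamma A}(z-\gamma Fw)$. Contraction of this map requires $\gamma<1/L$. We replace the latest gradient by a weighted average of the gradients seen so far, which allows $\gamma$ to approach $2/L$. For $\tau\ge2$ set
$$\theta=\frac{\pi}{\tau+1},\qquad b_t=\frac{\sin((t+2)\theta)}{2\cos\theta\,\sin((t+1)\theta)}.$$

---

**Algorithm 1.** Trigonometric approximate proximal step, $\mathrm{TAP}(z;F)$

1. Set $w^0=z$, $\;g^0=Fz$ and $w^1=J_{\gamma A}(z-\gamma g^0)$.
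2. For $t=1,\dots,\tau-2$, set
$$g^t=g^{t-1}+b_t(Fw^t-Fw^{t-1}),\qquad w^{t+1}=J_{\gamma A}(z-\gamma g^t).$$
3. Return $w=w^{\tau-1}$ and $v=\frac1\gamma(z-w)+Fw-g^{\tau-2}$.

---

The algorithm makes $\tau$ calls to $F$ and uses $\tau-1$ resolvents.

**Lemma 4.1.** *Suppose Assumption 3.1 holds and $\sigma:=\gamma L/(2\cos\theta)\in(0,1]$. Then $(w,v)=\mathrm{TAP}(z;F)$ satisfies $v\in Sw$ and $\|\gamma v-(z-w)\|\le\sigma\|z-w\|$. Equivalently,*
$$2\gamma\langle v,z-w\rangle\ge\gamma^2\|v\|^2+(1-\sigma^2)\|z-w\|^2.\tag{3}$$

**Interpretation.** The weights $b_t=\frac12\big(1+\tan\theta\cot((t+1)\theta)\big)$ decrease from $b_0=1$ to $b_{\tau-1}=0$. Hence $g^t$ is a convex combination of $Fw^0,\dots,Fw^t$. The inner loop of RAPP is the choice $b_t\equiv1$. For $\tau=3$, Algorithm 1 computes
$$w^1=J_{\gamma A}(z-\gamma Fz),\qquad w=J_{\gamma A}\big(z-\tfrac\gamma2(Fz+Fw^1)\big),\qquad\gamma\le\sqrt2/L.$$

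In the next two sections the parameters satisfy
$$-2\rho<\gamma<\frac{2\cos\theta}{L},\qquad 0<\lambda<1+\frac{2\rho}{\gamma}.\tag{4}$$
They can be chosen exactly when $\rho L>-\cos\theta$. We write $\alpha=1+2\rho/\gamma-\lambda$ and $\beta=1-\sigma^2$, both of which lie in $(0,1)$.

## 5 Convergence under the weak MVI

The first outer loop interpolates between $z^k$ and the corrected proximal point $z^k-\gamma v^k$:
$$(w^k,v^k)=\mathrm{TAP}(z^k;F),\qquad z^{k+1}=(1-\lambda)z^k+\lambda(z^k-\gamma v^k).\tag{R-TAP}$$
For $\tau=2$ this is CEG+.

**Theorem 5.1.** *Suppose Assumption 3.1 and (4) hold, and let $z^\star$ be a weak Minty solution. Then R-TAP satisfies*
$$\|z^{k+1}-z^\star\|^2\le\|z^k-z^\star\|^2-\lambda\alpha\gamma^2\|v^k\|^2-\lambda\beta\|z^k-w^k\|^2.\tag{5}$$
*In particular,*
$$\frac1K\sum_{k=0}^{K-1}\operatorname{dist}(0,Sw^k)^2\le\frac{\|z^0-z^\star\|^2}{\lambda\alpha\gamma^2K}.$$
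*Every cluster point of $(z^k)$ is a solution. Under Assumption 3.2 the whole sequence converges to a solution.*

*Remark 5.2.* The choice $\lambda=\frac12+\rho/\gamma$ gives the bound $4\|z^0-z^\star\|^2/((\gamma+2\rho)^2K)$. The condition $\rho>-\gamma/2$ is the same as for CEG+. The gain comes entirely from the larger admissible $\gamma$.

## 6 Last iterate with a fixed inner loop

To make the residual decrease, we take the short step first and then apply Algorithm 1 to a shifted operator. Starting from any pair with $v^0\in Sz^0$, let
$$(z^{k+1},u^k)=\mathrm{TAP}\big(z^k-\lambda\gamma v^k;\;F-v^k\big),\qquad v^{k+1}=v^k+u^k.\tag{D-TAP}$$
By Lemma 4.1, $v^k\in Sz^k$ for all $k$, so every $z^k$ is feasible. Each iteration makes $\tau$ calls. When $A\equiv0$ we have $v^k=Fz^k$, and the method has the form (2).

**Theorem 6.1** (Last iterate). *Suppose Assumptions 3.1 and 3.2 and (4) hold. Then D-TAP has the following properties.*

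*(i) The sequence $\|v^k\|$ is nonincreasing.*

*(ii) If $z^0,\dots,z^K$ lie in a ball of radius $D$, then*
$$\operatorname{dist}(0,Sz^K)^2\le\|v^K\|^2\le\frac{4}{\lambda K}\left(\frac{D^2}{\alpha\gamma^2}+\frac{\|v^0\|^2}{\beta}\right).$$

*(iii) If $\operatorname{zer}S\ne\emptyset$, then $v^k\to0$.*

*(iv) The iterates are bounded if $\operatorname{dom}A$ is bounded, or if $\operatorname{zer}S$ is nonempty and bounded.*

*Remark 6.2.* The rate for RAPP in Pethick et al. (2023, §6) is also stated in terms of a bound $D$ on the iterates, and it uses $\Theta(\log K)$ calls per iteration. Theorem 6.1 removes this factor. For $\tau=2$ the update is
$$z^{k+1}=J_{\gamma A}\big(z^k+(1-\lambda)\gamma v^k-\gamma F(z^k-\lambda\gamma v^k)\big).$$
At the endpoint $\lambda=1+2\rho/\gamma$, this is the fast extragradient method of Lee & Kim (2021), in the composite form of Cai et al. (2022), with the anchor deleted.

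## 7 Lower bounds

The range in (4) cannot be enlarged, even for unconstrained affine problems.

**Theorem 7.1.** *Let $\tau\ge1$, $\theta=\pi/(\tau+1)$ and $\rho\le-\cos\theta/L$. Take $A\equiv0$.*

*(i) For every $\tau$-call scheme with fixed coefficients there is a game*
$$\phi(x,y)=axy+\tfrac b2(x^2-y^2),\qquad a^2+b^2=L^2,$$
*satisfying Assumptions 3.1 and 3.2, on which the iterates either never move or diverge geometrically from every $z^0\ne0$.*

*(ii) For every $\tau$-call scheme, every $d\ge2\tau+2$, every $z\in\mathbb R^d$ and every $D>0$, there is an affine $F$ satisfying Assumptions 3.1 and 3.2, with a unique zero $z^\star$ at distance $D$ from $z$, such that*
$$\|z^+-z^\star\|^2=\|z-z^\star\|^2+\|z^+-z\|^2,\qquad\|Fz^+\|^2=\|Fz\|^2+L^2\|z^+-z\|^2.$$

*Remark 7.2.* In (ii), any move at all increases both the distance and the residual. A scheme that never increases the distance, or never increases the residual, must therefore stall forever on some problem. The proof places no span restriction on the queries.

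**Corollary 7.3** (Exact threshold). *Let $\tau\ge1$ and $\rho\in(-1/L,0]$. Consider all solvable problems, in all dimensions, that satisfy Assumptions 3.1 and 3.2. The following are equivalent.*

*(a) $\rho L>-\cos\frac{\pi}{\tau+1}$, that is, $\tau\ge\lfloor\pi/\arccos(-\rho L)\rfloor$.*

*(b) The iterates of some $\tau$-call scheme with fixed coefficients converge to a solution on every problem, from every starting point.*

*(c) Some $\tau$-call scheme moves every non-solution strictly closer to every solution, on every problem.*

For $\rho L=-(1-\delta)$ the least number of calls is $(\pi/\sqrt2+o(1))\,\delta^{-1/2}$. For example, $\rho L=-0.99$ requires exactly 22.

## 8 Limits of RAPP

With $\tau$ inner steps, RAPP is
$$w^0=z^k,\qquad w^{t+1}=J_{\gamma A}(z^k-\gamma Fw^t),\qquad z^{k+1}=(1-\lambda)z^k+\lambda w^\tau.$$
Could a better analysis give it the guarantees above? It could not, for any $\gamma,\lambda>0$.

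**Proposition 8.1.**

*(i) For all $\tau\ge1$ and $\gamma,\lambda>0$, there are skew linear operators $F$ and $A$ on $\mathbb R^2$, with $\|F\|\le L$ and $\operatorname{zer}S=\{0\}$, on which RAPP diverges geometrically from every $z^0\ne0$.*

*(ii) Let $A\equiv0$ and $\rho L=-(1-\delta)$. If RAPP, with some $\gamma,\lambda>0$, converges on all linear problems satisfying Assumptions 3.1 and 3.2, then*
$$\tau\ge\big(\tfrac12-o(1)\big)\,\delta^{-1}\log\delta^{-1}\qquad(\delta\to0).$$

*Remark 8.2.* The problem in (i) is monotone. So in the generality of (1), the inner loop of RAPP must grow with the horizon.

## 9 Conclusion & limitations

A budget of $\tau$ gradient calls per iteration buys exactly the range $\rho L>-\cos\frac{\pi}{\tau+1}$. Constraints, regularizers and the weak Minty relaxation cost nothing in range. Neither does a last iterate guarantee under comonotonicity.

The threshold is not a bound on total oracle complexity. For methods that carry gradients between iterations, vary their coefficients over time, or treat the two players differently, Theorem 7.1 gives only the statement about their first $\tau$ calls. Theorem 6.1 does not bound $D$ by the initial distance. It also does not address the last iterate of unconstrained EG+ itself. All results assume exact gradients, and we report no experiments.

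# Appendix

## A Proofs for Section 4 (A trigonometric approximation of the resolvent)

**Proof of Lemma 4.1.** Put $n=\tau-1$ and $s_t=\sin(t\theta)$. Then $s_1,\dots,s_\tau>0$ and $s_\tau=s_1$.

Since $w=J_{\gamma A}(z-\gamma g^{n-1})$, we have $\frac1\gamma(z-w)-g^{n-1}\in Aw$. Hence $v\in Sw$. Moreover $\gamma v-(z-w)=\gamma(Fw-g^{n-1})$. Because $\|Fw-Fz\|\le L\|w-z\|$, it suffices to prove
$$\|Fw-g^{n-1}\|\le\frac{\|Fw-Fz\|}{2\cos\theta}.\tag{6}$$

Define
$$x_t=Fw^n-Fw^t\quad(0\le t\le n),\qquad y_t=2\cos\theta\,(g^{n-1}-g^{t-1})\quad(1\le t\le n).$$
Let $1\le t\le n-1$. The resolvent is nonexpansive and $\gamma L\le2\cos\theta$, so
$$\|x_t\|\le L\|w^n-w^t\|\le\gamma L\|g^{n-1}-g^{t-1}\|\le\|y_t\|.\tag{7}$$
The recursion for $g^t$ reads $y_t-y_{t+1}=\frac{s_{t+2}}{s_{t+1}}(x_{t-1}-x_t)$, which rearranges to
$$s_{t+2}x_{t-1}-s_{t+1}y_t=s_{t+2}x_t-s_{t+1}y_{t+1}.\tag{8}$$
For arbitrary vectors $x$ and $y$,
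$$s_{t+2}\big(\|s_{t+1}x-s_ty\|^2-s_1^2\|x\|^2\big)=s_t\big(\|s_{t+2}x-s_{t+1}y\|^2-s_1^2\|y\|^2\big).\tag{9}$$
Indeed, by the identity $s_{t+1}^2-s_1^2=s_ts_{t+2}$, both sides equal
$$s_ts_{t+2}\big(s_{t+2}\|x\|^2-2s_{t+1}\langle x,y\rangle+s_t\|y\|^2\big).$$

For $1\le t\le n$ set
$$E_t=\|s_{t+1}x_{t-1}-s_ty_t\|^2-s_1^2\|x_{t-1}\|^2.$$
For $t\le n-1$, apply (9) to $(x_{t-1},y_t)$, then use (8) and (7):
$$s_{t+2}E_t=s_t\big(\|s_{t+2}x_t-s_{t+1}y_{t+1}\|^2-s_1^2\|y_t\|^2\big)\le s_tE_{t+1}.$$
Since $y_n=0$ and $s_{n+1}=s_1$, we have $E_n=0$. Backward induction gives $E_1\le0$.

Finally, $s_2=2s_1\cos\theta$ and $g^0=Fz$, so $s_2x_0-s_1y_1=s_2(Fw-g^{n-1})$. Thus $E_1\le0$ is exactly (6). Squaring the relative error bound and expanding gives (3). ∎

## B Proofs for Section 5 (Convergence under the weak MVI)

**Proof of Theorem 5.1.** Since $z^{k+1}=z^k-\lambda\gamma v^k$,
$$\|z^{k+1}-z^\star\|^2=\|z^k-z^\star\|^2-2\lambda\gamma\langle v^k,z^k-w^k\rangle-2\lambda\gamma\langle v^k,w^k-z^\star\rangle+\lambda^2\gamma^2\|v^k\|^2.$$
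Bound the first inner product by (3), and the second by the weak MVI at $v^k\in Sw^k$. This gives (5), and summing over $k$ gives the rate.

By (5), the sequence $(z^k)$ is bounded, $v^k\to0$ and $z^k-w^k\to0$. The graph of $S$ is closed, because $F$ is continuous and $A$ is maximally monotone. Hence every cluster point $z^\infty$ is a solution.

Under Assumption 3.2, inequality (5) also holds with $z^\star=z^\infty$. Then $\|z^k-z^\infty\|$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. ∎

## C Proofs for Section 6 (Last iterate with a fixed inner loop)

**Proof of Theorem 6.1.** Write
$$V_k=\gamma v^k,\quad a_k=\|V_k\|,\quad d_k=V_{k+1}-V_k,\quad e_k=z^k-\lambda V_k-z^{k+1},\quad t_k=a_k^2-a_{k+1}^2.$$

*(i)* Inequality (3), applied to the $L$-Lipschitz operator $F-v^k$, gives
$$2\langle d_k,e_k\rangle\ge\|d_k\|^2+\beta\|e_k\|^2.$$
Comonotonicity between $z^k$ and $z^{k+1}$ gives
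$$\langle d_k,-\lambda V_k-e_k\rangle\ge\tfrac\rho\gamma\|d_k\|^2.$$
Add twice the second inequality to the first, and use $t_k=-2\langle d_k,V_k\rangle-\|d_k\|^2$. The result is
$$\lambda t_k\ge\alpha\|d_k\|^2+\beta\|e_k\|^2\ge0.\tag{10}$$

*(ii)* We may assume $a_K>0$. Let $\bar z$ be the center of the ball and put $P_k=\langle V_k,z^k-\bar z\rangle$, so that $|P_k|\le Da_0$ for $k\le K$. For $k<K$,
$$P_{k+1}-P_k=\langle d_k,z^{k+1}-\bar z\rangle-\lambda a_k^2-\langle V_k,e_k\rangle,$$
and therefore
$$\lambda a_k^2\le P_k-P_{k+1}+D\|d_k\|+a_k\|e_k\|.$$
Young's inequality and (10) give
$$D\|d_k\|\le\frac{\lambda a_k^2}{4}+\frac{D^2t_k}{\alpha a_k^2},\qquad a_k\|e_k\|\le\frac{\lambda a_k^2}{4}+\frac{t_k}{\beta}.$$
Substitute these bounds, divide by $a_k^2$, and use $t_k/a_k^4\le a_{k+1}^{-2}-a_k^{-2}$:
$$\frac\lambda2\le\frac{P_k-P_{k+1}}{a_k^2}+\frac{D^2}{\alpha}\big(a_{k+1}^{-2}-a_k^{-2}\big)+\frac{t_k}{\beta a_K^2}.$$

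Now sum over $k=j,\dots,K-1$. The weights $a_k^{-2}$ are nondecreasing, so summation by parts bounds the sum of the first terms by $2Da_0/a_K^2$. Thus
$$\frac{\lambda(K-j)}2\le\frac{2Da_0+a_0^2/\beta}{a_K^2}+\frac{D^2}{\alpha}\big(a_K^{-2}-a_j^{-2}\big).\tag{11}$$
Taking $j=0$ and using $2Da_0\le D^2/\alpha+a_0^2/\beta$ proves (ii).

*(iii)* Let $z^\star\in\operatorname{zer}S$ and $R_k=\|z^k-z^\star\|$. Comonotonicity and $\rho/\gamma>-1/2$ give $\langle V_k,z^k-z^\star\rangle\ge-a_k^2/2$. Since $\lambda<1$, it follows that
$$R_{k+1}\le(R_k^2+2a_0^2)^{1/2}+\|e_k\|.$$
By induction, then by Cauchy–Schwarz and (10),
$$R_k\le(R_0^2+2ka_0^2)^{1/2}+\sum_{i<k}\|e_i\|\le(R_0^2+2ka_0^2)^{1/2}+a_0\sqrt{k\lambda/\beta}.$$
So (11) holds with $D^2=CK$, where $C$ does not depend on $K\ge1$ or on $j$.

Suppose $a_k\downarrow a>0$. Divide (11) by $K$ and let $K\to\infty$ to obtain $\lambda/2\le(C/\alpha)(a^{-2}-a_j^{-2})$. This is false for large $j$, so $v^k\to0$.

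*(iv)* The first case is immediate from $z^k\in\operatorname{dom}A$. For the second, the operator $M=S^{-1}-\rho\,\mathrm{id}$ is monotone by Assumption 3.2.

Choose $\eta\in(-\rho,1/L)$, which is possible by (4). For each $z$, the map $w\mapsto J_{\eta A}(z-\eta Fw)$ is a contraction, so $\mathrm{id}+\eta S$ is onto. This operator has the same range as $M+(\eta+\rho)\,\mathrm{id}$. By Minty's theorem, $M$ is maximally monotone.

A maximally monotone operator on $\mathbb R^d$ is locally bounded at every point where its value is nonempty and bounded (Rockafellar & Wets, 1998, Ch. 12). Here $M(0)=\operatorname{zer}S$, $\;z^k-\rho v^k\in M(v^k)$, and $v^k\to0$ by (iii). Hence $(z^k)$ is bounded. ∎

## D Proofs for Section 7 (Lower bounds)

Identify $\mathbb R^2$ with $\mathbb C$. The operator of the game $axy+\frac b2(x^2-y^2)$ is multiplication by $\mu=b-ia$. It is $|\mu|$-Lipschitz, and it is $\rho$-comonotone exactly when $\operatorname{Re}\mu\ge\rho|\mu|^2$.

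**Proof of Theorem 7.1.** *(i)* On $Fz=\mu z$, scheme (2) gives $z^+=p(\mu)z$, where $p(\mu)=1+\sum_{m=1}^\tau p_m\mu^m$ has coefficients independent of $\mu$. Consider
$$\mu_j=-Le^{i(2j+1)\theta},\qquad j=0,\dots,\tau.$$
Each has $|\mu_j|=L$ and $\operatorname{Re}\mu_j\ge-L\cos\theta\ge\rho L^2$, so each defines an admissible game.

These $\tau+1$ points are equally spaced on a circle. The discrete Parseval identity therefore gives
$$\frac1{\tau+1}\sum_{j=0}^\tau|p(\mu_j)|^2=1+\sum_{m=1}^\tau p_m^2L^{2m}.$$
Either $p\equiv1$, or $|p(\mu_j)|>1$ for some $j$.

*(ii)* Translate so that $z=0$. Given orthonormal vectors $e_0,\dots,e_\tau$, define $U$ on their span by
$$Ue_j=e_{j+1}\quad(j<\tau),\qquad Ue_\tau=-e_0.$$
Then $U$ is orthogonal and $U^{\tau+1}=-\mathrm{id}$, so its eigenvalues have real part at most $\cos\theta$. Let $Q$ equal $-U$ on this span and the identity on its orthogonal complement. Then $Q$ is orthogonal and $\langle Qx,x\rangle\ge-\cos\theta\,\|x\|^2$ for all $x$. Hence
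$$Fw=LQ(w-De_0)$$
is $L$-Lipschitz and $\rho$-comonotone, with unique zero $z^\star=De_0$.

We choose the vectors while the scheme runs, assuming without loss of generality that it makes exactly $\tau$ queries. On receiving the $t$-th query $q_t$, choose a unit vector $e_t$ orthogonal to $q_1,\dots,q_t$ and to $e_1,\dots,e_{t-1}$. Answer with
$$L\Big(De_1+q_t-\sum_{j=1}^{t-1}\langle q_t,e_j\rangle(e_j+e_{j+1})\Big).\tag{12}$$
After the scheme outputs $z^+$, choose a unit vector $e_0$ orthogonal to $q_1,\dots,q_\tau$, to $e_1,\dots,e_\tau$ and to $z^+$. All these choices are possible because $d\ge2\tau+2$.

Each $q_t$ is orthogonal to $e_t,\dots,e_\tau$ and to $e_0$, so (12) equals $Fq_t$. The deterministic scheme thus produces the same output $z^+$ when run on $F$. Since $z^+\perp e_0$, we get $\|z^+-z^\star\|^2=D^2+\|z^+\|^2$. The identity for the residual follows from $\|Fw\|=L\|w-z^\star\|$. ∎

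**Proof of Corollary 7.3.** The inequality $-\rho L<\cos\frac\pi{\tau+1}$ is equivalent to $\tau+1>\pi/\arccos(-\rho L)$, which gives the second form of (a).

If (a) holds, then $\tau\ge2$ and (4) is feasible. R-TAP has fixed coefficients, so Theorem 5.1 gives (b). The decrease in (5) is strict unless $v^k=0$ and $z^k=w^k$, in which case $z^k$ is a solution. This gives (c).

If (a) fails, Theorem 7.1(i) excludes (b) and Theorem 7.1(ii) excludes (c). ∎

## E Proofs for Section 8 (Limits of RAPP)

**Proof of Proposition 8.1.** *(i)* On $\mathbb C$, take $Az=-i\ell z$ and $Fz=i(\ell+s/\gamma)z$, where $\ell\in(0,L)$ and $s\ne0$ is small. Both operators are skew, $\|F\|\le L$, and $S=is/\gamma$.

The inner map is affine, with fixed point $z/(1+is)$ and slope
$$m(s)=\frac{-i(\gamma\ell+s)}{1-i\gamma\ell}.$$
One outer iteration therefore multiplies $z$ by
$$1-\lambda\big(1-m(s)^\tau\big)\frac{is}{1+is}.$$
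The real part of this factor is $1-\lambda s\operatorname{Im}(m(0)^\tau)+\mathcal O(s^2)$.

The argument of $m(0)$ is $\arctan(\gamma\ell)-\pi/2$, which is strictly increasing in $\ell$. So we can choose $\ell$ with $\operatorname{Im}(m(0)^\tau)\ne0$. A small $s$ of the opposite sign makes the real part exceed $1$.

*(ii)* Rescale so that $L=1$. On $Fz=\mu z$, RAPP multiplies $z$ by $1+\lambda h(x)$, where
$$x=-\gamma\mu,\qquad h(x)=x+\dots+x^\tau.$$
Convergence requires $\operatorname{Re}h(x)<0$ for every admissible $\mu\ne0$.

Let $\varphi_0=\arccos(1-\delta)$ and $\varphi_1=\varphi_0+3\pi/(\tau+1)$. Theorem 7.1(i) forces $\pi/(\tau+1)<\varphi_0$. For small $\delta$ we thus have $\tau\ge2$ and $\varphi_1<4\varphi_0<\pi/2$.

Suppose first that $\gamma\ge1$. Take $x=e^{2\pi i\lfloor\tau/2\rfloor/\tau}$. Then $h(x)=0$, while $\mu=-x/\gamma$ satisfies $|\mu|\le1$ and $\operatorname{Re}\mu\ge0$ and so is admissible. Hence $\gamma<1$.

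For $\varphi\in[\varphi_0,\varphi_1]$, the value $\mu=-e^{i\varphi}$ is admissible and gives $x=\gamma e^{i\varphi}$. Since $|\arg(1-x)|<\pi/2$, the argument of $x^{\tau+1}/(1-x)$ increases by more than $2\pi$ over this interval. So this quotient is a negative real number at some $\varphi$. At that point,
$$0>\operatorname{Re}h(x)=\frac{\gamma(\cos\varphi-\gamma)}{|1-x|^2}+\frac{\gamma^{\tau+1}}{|1-x|}.$$
As $|1-x|\ge\sin\varphi$, we get $\gamma-\cos\varphi>\gamma^\tau\sin\varphi$. In particular $\cos\varphi<\gamma<1$, and so
$$\cos^\tau\varphi<\frac{1-\cos\varphi}{\sin\varphi}=\tan\frac\varphi2.$$
By monotonicity the same inequality holds at $\varphi_1$, which gives
$$\tau>\frac{\log\cot(\varphi_1/2)}{\log\sec\varphi_1}.\tag{13}$$

Since $\varphi_0\le\varphi_1<4\varphi_0$, inequality (13) implies $\tau\varphi_0\to\infty$ as $\delta\to0$. Hence $\varphi_1\sim\varphi_0\sim\sqrt{2\delta}$, and the right-hand side of (13) is $(\frac12+o(1))\,\delta^{-1}\log\delta^{-1}$. ∎
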